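# A Short Proof That Transformers Can Implement Context-Tree Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Tian and Diggavi constructed a transformer with $D+2$ layers for the context-tree weighting (CTW) predictor, which is Bayesian optimal for variable-order Markov chains of maximum order $D$. We give a simpler proof of their theorem, in the same model and with the same depth. The log-evidence for splitting a context is a sum over the past occurrences of that context, just as its symbol counts are. One suffix-matching head therefore collects all the statistics that CTW needs at a node. After a layer that copies the preceding $D$ symbols, the network uses a single two-head design, once per tree level. The proof needs no summation over trees, no backward statistics, and no retrieval of sibling nodes.

## 1 INTRODUCTION

Markov sources are a useful test of the in-context learning ability of transformers, because the optimal predictor is known. For chains of fixed order, it is enough to find the past occurrences of the current suffix and count the symbols that followed them (Edelman et al., 2024; Rajaraman et al., 2024). For variable-order Markov chains (VOMCs), the relevant suffix length must be inferred as well. The context-tree weighting (CTW) algorithm (Willems et al., 1995) does this optimally under a natural prior.

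The main theoretical result of Zhou, Tian and Diggavi (2026), hereafter ZTD, is that a transformer with $D+2$ layers can compute the CTW prediction throughout its context window. They first write the prediction as a blend of $D+1$ estimates, whose weights they find by comparing sums over families of trees. These weights involve the siblings of the nodes on the current suffix path. Their network therefore has a copying layer, a layer that recovers counts from forward and backward statistics, and $D$ layers that retrieve sibling information from other positions.

We show that the siblings never have to be retrieved. The children of a node enter CTW only through the product of their weighted probabilities. By the chain rule, the logarithm of this product is the total log-probability that the children assigned to the symbols observed at the node. Suppose each position stores the log-probability assigned to its own symbol. Then the head that counts symbols also computes this total, using one more value coordinate.

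**Main Contributions.**

1. We prove the $(D+2)$-layer theorem (Theorem 5) with a copying layer and only one other type of layer. The same calculation gives ZTD's blending formula (Theorem 2).
2. The construction has two heads in each layer after the first, whatever the alphabet size. It covers unseen contexts and the initial positions without an added start token.

The sequential CTW identities that we use are classical. The new step is to evaluate them by attention, in parallel over time. Appendix A gives the attributions, and Appendix B gives the proofs.

**Notation:** The alphabet is $\mathcal A$, with $A=|\mathcal A|\ge2$. We write $x_i^j=(x_i,\dots,x_j)$, and $s_{n,l}=x_{n-l+1}^n$ for the suffix of length $l$ at time $n$. The one-hot vector of $x_n$ is $\mathbf x_n$, and $\mathbf s_{n,l}=(\mathbf x_n;\dots;\mathbf x_{n-l+1})$, where semicolons denote stacking. The symbol $\mathbb I$ is an indicator, $\mathbf 1$ is an all-ones vector, and logarithms act entrywise.

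## 2 PRELIMINARIES

**Variable-order Markov Chains.** Fix $D\ge1$. The nodes of a context tree are strings of length at most $D$, and its root is the empty string $()$. A node $s$ is either a leaf or has all $A$ children $qs$, $q\in\mathcal A$. Each leaf carries a distribution on $\mathcal A$. The next symbol is drawn from the distribution at the unique leaf that is a suffix of the past. As in ZTD, the initial context $x_{1-D}^0$ is a placeholder, which we fix once and for all.

**The Prior.** Fix $\lambda\in(0,1)$ and $\boldsymbol\alpha\in(0,\infty)^A$. Put $\lambda_l=\lambda$ for $l<D$, and $\lambda_D=1$. Under the prior $\pi_{\mathrm{CTW}}$, the tree grows from the root, and each node of length $l$ independently becomes a leaf with probability $\lambda_l$. The leaves receive independent $\mathrm{Dirichlet}(\boldsymbol\alpha)$ distributions. The optimal prediction under log-loss is $P_{\pi_{\mathrm{CTW}}}(\cdot\mid x_{1-D}^n)$.

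## 3 IMPLEMENTING CTW WITH TRANSFORMERS

### 3.1 The Transformer Model

We use the model of ZTD, with context window $N$. The input at position $n\in\{1,\dots,N\}$ is

$$(\mathbf x_n;\mathbf 0;\mathbf{pos}_n)\in\mathbb R^E,\qquad \mathbf{pos}_n=\big(1;\cos(n\pi/N);\sin(n\pi/N)\big).$$

The queries, keys and values of an attention head are linear functions of the state. At position $n$, the score of a position $t\le n$ is the inner product of the query at $n$ and the key at $t$. The head averages the values with weights proportional to $\exp(c\cdot\text{score})$, and adds the result to the state. In the limit $c=\infty$, which ZTD also use, the average is uniform over the positions of maximal score.

Each layer applies its heads and then a feed-forward (FF) map $\mathbf z\mapsto\mathbf z+W_1\sigma(W_2\mathbf z)$. Here $\sigma$ is continuous and not a polynomial, as is true of ReLU and the sigmoid. The prediction is the softmax of a linear function of the last state.

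Like ZTD, we allow sufficiently wide FF maps and invoke universal approximation: for compact $K\subset\mathbb R^E$, the functions $\mathbf z\mapsto\sigma(\mathbf w^\top\mathbf z+b)$ span a dense subspace of $C(K)$ (Leshno et al., 1993). Only finitely many states can reach a given FF map, and for finite $K$ a dense subspace is all of $C(K)$. The constant entry of $\mathbf{pos}_n$ supplies the bias $b$. Any position-wise formula $F$ is thus realized exactly by fitting $F(\mathbf z)-\mathbf z$, so we specify each FF map by its formula.

### 3.2 The CTW Recursion

For $n\ge0$ and a string $s$ of length $l\le D$, define the positions that follow $s$, and their symbol counts, by

$$\mathcal I_{n,s}=\{t:1\le t\le n,\ s_{t-1,l}=s\},\qquad \mathbf n_{n,s}=\sum_{t\in\mathcal I_{n,s}}\mathbf x_t .$$

With $B(\mathbf z)=\prod_a\Gamma(\mathbf z(a))/\Gamma(\sum_a\mathbf z(a))$, put

$$p^e_{n,s}=\frac{B(\boldsymbol\alpha+\mathbf n_{n,s})}{B(\boldsymbol\alpha)},\qquad \mathbf p_{n,s}=\frac{\boldsymbol\alpha+\mathbf n_{n,s}}{\|\boldsymbol\alpha+\mathbf n_{n,s}\|_1}. \tag{1}$$

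CTW computes, from depth $D$ to the root,

$$p^w_{n,s}=\lambda_l\,p^e_{n,s}+(1-\lambda_l)\,p^b_{n,s},\qquad p^b_{n,s}=\begin{cases}\prod_{q\in\mathcal A}p^w_{n,qs},&l<D,\\ 1,&l=D.\end{cases} \tag{2}$$

It is well known that $p^w_{n,()}=P_{\pi_{\mathrm{CTW}}}(x_1^n\mid x_{1-D}^0)$ (Kontoyiannis et al., 2022, Theorem 3.1). We recall the reason. Given that $s$ is a node, $p^w_{n,s}$ is the prior mean of the product of the likelihood factors indexed by $\mathcal I_{n,s}$. Indeed, if $s$ is a leaf, that mean is the Dirichlet integral $p^e_{n,s}$. Otherwise the sets $\mathcal I_{n,qs}$ partition $\mathcal I_{n,s}$ and the subtrees are independent, so the mean is $p^b_{n,s}$ by induction from depth $D$.

### 3.3 Construction via Suffix Sums

**An Additive Representation of CTW.** For $0\le l\le D$, define the prediction of level $l$ by

$$\mathbf r_{n,l}(a)=p^w_{n+1,s_{n,l}}\big/p^w_{n,s_{n,l}}\quad\text{evaluated with }x_{n+1}=a,$$

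and set $\mathbf r_{n,D+1}=\mathbf 1$. Our target is $\mathbf r_{n,0}=P_{\pi_{\mathrm{CTW}}}(\cdot\mid x_{1-D}^n)$. We also define

$$\gamma_{n,l}=\frac{\lambda_l\,p^e_{n,s_{n,l}}}{p^w_{n,s_{n,l}}},\qquad \mathbf v_{t,l}=\big(\mathbf x_t;\ \ln\mathbf r_{t-1,l}(x_t)\big). \tag{3}$$

Thus $\mathbf v_{t,l}$ records the symbol at position $t$ and the log-probability that level $l$ gave it.

**Theorem 1.** *For $n\ge0$, $0\le l\le D$, and every string $s$ of length $l$,*

$$\big(\mathbf n_{n,s};\ \ln p^b_{n,s}\big)=\sum_{t\in\mathcal I_{n,s}}\mathbf v_{t,l+1}, \tag{4}$$

$$\mathbf r_{n,l}=\gamma_{n,l}\,\mathbf p_{n,s_{n,l}}+(1-\gamma_{n,l})\,\mathbf r_{n,l+1}. \tag{5}$$

Attention will compute the sum (4). For $s=s_{n,l}$, this sum determines $\mathbf p_{n,s}$ and $\gamma_{n,l}$ through (1)–(3), so an FF map can then apply (5).

Unrolling (5) gives ZTD's blending formula, which is their Theorem 2. Both proofs are in Appendix B.1.

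**Theorem 2.** *Write $\ell^e=\ln p^e$ and $\ell^w=\ln p^w$. Then*

$$P_{\pi_{\mathrm{CTW}}}(\cdot\mid x_{1-D}^n)=\sum_{l=0}^D\omega_{n,l}\,\mathbf p_{n,s_{n,l}},$$

*where $(\omega_{n,l})_{l=0}^D$ is the probability vector that satisfies, for $1\le l\le D$,*

$$\ln\frac{\omega_{n,l}}{\omega_{n,l-1}}=\ln(1-\lambda)-\mathbb I_{l=D}\ln\lambda+\ell^e_{n,s_{n,l}}-\ell^e_{n,s_{n,l-1}}+\sum_{q\in\mathcal A}\ell^w_{n,qs_{n,l-1}}-\ell^w_{n,s_{n,l}}. \tag{6}$$

As an example, take $\mathcal A=\{0,1\}$, $D=1$, $\lambda=\boldsymbol\alpha(0)=\boldsymbol\alpha(1)=\frac12$, $x_0=0$ and $x_1^3=(1,0,1)$. Level 1 gave the three symbols the probabilities $\frac12,\frac12,\frac34$, so (4) yields $p^b_{3,()}=\frac3{16}$. Since $p^e_{3,()}=\frac1{16}$, we have $\gamma_{3,0}=\frac14$. By (5), the next symbol is $0$ with probability $\frac14\cdot\frac38+\frac34\cdot\frac34=\frac{21}{32}$.

**The Two Types of Layers.** Attention returns averages, whereas (4) is a sum. To recover the denominator, each matching head will also attend to position 1, whose value is kept in separate coordinates. Accordingly, let

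$$f_n=\mathbb I_{n=1},\qquad \mathbf u_{n,l}=\big(f_n;\ f_n\mathbf v_{n,l};\ (1-f_n)\mathbf v_{n,l}\big)\in\mathbb R^{2A+3}.$$

For $l=D+1,D,\dots,0$, the output of layer $D+2-l$ at position $n$ will be

$$\mathbf h_{n,l}=\big(\mathbf s_{n,D+1};\ \ln\mathbf r_{n,l};\ \mathbf u_{n,l};\ \mathbf 0;\ \mathbf{pos}_n\big). \tag{7}$$

The zero block has room for two head outputs of dimension $2A+3$, so $E=(D+8)A+12$. In the next two theorems, $c=\infty$.

**Theorem 3.** *A layer with $D$ heads maps the input to $(\mathbf h_{n,D+1})_{n=1}^N$.*

This is the usual copying layer. No prediction is computed yet, because $\mathbf r_{n,D+1}=\mathbf 1$.

**Theorem 4.** *For each $0\le l\le D$, a layer with two heads maps $(\mathbf h_{n,l+1})_{n=1}^N$ to $(\mathbf h_{n,l})_{n=1}^N$.*

The two heads evaluate the same sum (4) at two consecutive times. Time $n$ gives the prediction of the next symbol. Time $n-1$ gives the probability that was assigned to the present symbol, which the next layer needs as a summand.

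Stacking these layers gives the main theorem. The three proofs are in Appendix B.2.

**Theorem 5.** *For all $N,D,\lambda,\boldsymbol\alpha$ and $x_{1-D}^0$, there is a $(D+2)$-layer transformer with $E=(D+8)A+12$, with $D$ heads in the first layer and two in each other layer, that has the following properties.*

1. *With $c=\infty$, its output for every $x_1^N$ at every position $n\le N$ is exactly*
$$P_{\pi_{\mathrm{CTW}}}(\cdot\mid x_{1-D}^n)=\sum_{l=0}^D\omega_{n,l}\,\mathbf p_{n,s_{n,l}}.$$
2. *For every $\varepsilon>0$, a finite scale $c$ can be chosen in each layer so that all these outputs have $\ell_1$ error less than $\varepsilon$.*

### 3.4 Comparison with the Original Construction

| Step | ZTD | This paper |
|---|---|---|
| Blending formula | Comparison of sums over trees | One update of (2) |
| Counts | Separate layer of forward and backward statistics | First $A$ entries of (4) |
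| Evidence of the children | $A$ most-recent-occurrence lookups per level | Last entry of (4) |
| Readout | FF map that forms the weights and blends | Linear map and softmax |
| Heads by layer | $D,\ D+1,\ A,\dots,A$ | $D,\ 2,\ 2,\dots,2$ |

**Resources and Interpretation.** The depths agree, no layer here has more heads, and both embeddings have dimension $O(DA)$. Neither proof bounds the FF width. ZTD exclude constructions that pack the history into a high-precision number or use on the order of $A^D$ heads, and we use neither device. Each FF update after the first reads only $O(A)$ linear functions of the state and performs one CTW step, by a formula that does not involve $N$.

The states (7) replace the intermediate states of ZTD's Theorems 4 and 5, but the layers keep their meaning. In both networks, layer $D+2-l$ finds $p^w_{n,s_{n,l}}$. If the blending weights are wanted explicitly, our layers can save the numbers $\gamma_{n,l}$, from which $\omega_{n,l}=\gamma_{n,l}\prod_{j<l}(1-\gamma_{n,j})$.

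**The Sibling Lookup.** The step we have removed is a delicate one. As written in ZTD's Appendix G.2.3, it reads $\ell^w_{i,s}$ at the last position $i$ where a sibling $s$ ends. That value does not yet account for $x_{i+1}$. In the example above, with $n=3$ and $s=(0)$, the lookup gives $p^w_{2,s}=\frac12$, whereas $p^w_{3,s}=\frac38$ is required. A sibling that has never occurred also needs separate treatment. Neither issue arises with (4).

## 4 CONCLUSION

We gave a short proof that $D+2$ transformer layers can compute the Bayesian optimal prediction for VOMCs. In the construction, parameter estimation and structure inference use the same operation, a sum over the past occurrences of a suffix. The result concerns what transformers can represent. We do not address whether training finds this mechanism, or whether fewer layers suffice under the same restrictions.

---

# Supplementary Materials

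## A Related Work

The closest work is ZTD, to whom the theorem and the model are due. To our knowledge, theirs is the only earlier transformer construction for CTW. We keep their plan of one layer per tree level. The heads in Theorem 3 are theirs, and we add the treatment of the initial positions.

The sequential form of CTW is much older. Willems and Tjalkens (1997) store at each node the ratio of its estimated probability to the product of its children's weighted probabilities, and update this ratio along the context path. The recursion (5), and the update that we telescope to obtain (4), are versions of that calculation. Matsushima and Hirasawa (1994) give a related Bayesian recursion. Papageorgiou and Kontoyiannis (2022) identify the numbers $\gamma_{n,l}$ as posterior stopping probabilities, and use this to represent the predictive distribution in their Proposition 4.1. We therefore claim no novelty for Theorem 1 or for the short derivation of Theorem 2.

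Suffix-matching heads are standard for fixed-order chains (Edelman et al., 2024; Rajaraman et al., 2024). Counting the attended positions through the weight of one distinguished position is the `selector_width` device of Weiss et al. (2021). They use an extra head when there is no start token, whereas we use a separate value block. D'Angelo et al. (2026) use a start token to produce pseudo-counts, and soft matching to interpolate between orders.

Attention has also been used to accumulate evidence for competing models. D'Angelo et al. (2025) select among Markov lags by averaging normalized transition probabilities. Feder and Urbanke (2026) describe Bayesian prediction by transformers as accumulation of statistics by attention, followed by an FF estimator. In our construction the accumulation is restricted to one context and is nested, since the predictions of each level supply the summands for the next.

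## B Proofs of the Theorems

### B.1 The Additive Representation

**Proof of Theorem 1.** Append $x_{n+1}=a$. Only the counts of $s_{n,0},\dots,s_{n,D}$ change. The quantities $p^e,p^b,p^w$ at a string $s$ of length $l$ depend only on the counts of strings that end in $s$. Hence they are unchanged unless $s=s_{n,l}$. In that case,

$$p^e_{n+1,s}=p^e_{n,s}\,\mathbf p_{n,s}(a),\qquad p^b_{n+1,s}=p^b_{n,s}\,\mathbf r_{n,l+1}(a). \tag{8}$$

The first identity follows from $\Gamma(z+1)=z\Gamma(z)$. The second holds for $l<D$ because $s_{n,l+1}$ is the only child of $s$ that changes, and for $l=D$ by our conventions.

At time $0$, all of $p^e,p^b,p^w$ equal $1$. Multiplying the updates gives $p^b_{n,s}=\prod_{t\in\mathcal I_{n,s}}\mathbf r_{t-1,l+1}(x_t)$. Together with the definition of $\mathbf n_{n,s}$, this is (4). Substituting (8) into (2) at time $n+1$ and dividing by $p^w_{n,s}$ gives (5). ∎

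**Proof of Theorem 2.** We drop the subscript $n$. Since $\gamma_D=1$, unrolling (5) gives $\mathbf r_0=\sum_l\omega_l\mathbf p_{s_l}$, where the weights $\omega_l=\gamma_l\prod_{j<l}(1-\gamma_j)$ are positive and sum to one. By (2) and (3),

$$\frac{\omega_l}{\omega_{l-1}}=\gamma_l\,\frac{1-\gamma_{l-1}}{\gamma_{l-1}}=\frac{\lambda_l\,p^e_{s_l}}{p^w_{s_l}}\cdot\frac{(1-\lambda)\prod_q p^w_{qs_{l-1}}}{\lambda\,p^e_{s_{l-1}}}.$$

Taking logarithms gives (6), because $\ln(\lambda_l/\lambda)=-\mathbb I_{l=D}\ln\lambda$. ∎

### B.2 The Transformer Construction

#### B.2.1 Copying layer

**Proof of Theorem 3.** For $j=1,\dots,D$, the key of head $j$ at $t$ is $(\cos(t\pi/N);\sin(t\pi/N))$. Its query at $n$ is the corresponding vector for $n$, rotated by $-j\pi/N$. Its value is $\mathbf x_t$, written to the block reserved for $\mathbf x_{n-j}$.

The score is $\cos((n-j-t)\pi/N)$. If $j<n$, it is uniquely maximized at $t=n-j$, since $|n-j-t|<N$. The head then copies $\mathbf x_{n-j}$.

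The FF map reads $n$ from $\cos(n\pi/N)$, which is injective on $\{1,\dots,N\}$. It overwrites the blocks with $j\ge n$ by the fixed vectors $\mathbf x_{n-j}$ of the initial context. It also writes $\mathbf u_{n,D+1}$, using $\mathbf v_{n,D+1}=(\mathbf x_n;0)$. The block $\ln\mathbf r_{n,D+1}$ is already zero, as required. ∎

#### B.2.2 Suffix-sum layer

**Proof of Theorem 4.** At position $n$, use one head for $m=n$ and one for $m=n-1$, with

$$\text{query at }n:\ \ \mathbf s_{m,l}-\mathbf 1,\qquad \text{key at }t:\ \ \mathbf s_{t-1,l}-f_t\,\mathbf s_{0,l},\qquad \text{value at }t:\ \ \mathbf u_{t,l+1}.$$

These are linear functions of the state. Indeed, $\mathbf s_{n,D+1}$ contains both $\mathbf s_{n,l}$ and $\mathbf s_{n-1,l}$, the numbers $1$ and $f_t$ are coordinates, and $\mathbf s_{0,l}$ is a constant. For $l=0$, take the query and key to be zero.

Fix one of the heads and put $s=s_{m,l}$. Position $1$ has key zero, and hence score $0$. The score of a position $t>1$ is minus the number of places where $s_{t-1,l}$ and $s$ differ. The positions of maximal score are therefore $\mathcal J=\{1\}\cup\mathcal I_{n,s}$, and the head writes

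$$(\mu;\mathbf y;\mathbf z)=\frac1{|\mathcal J|}\Big(1;\ \mathbf v_{1,l+1};\ \sum_{t\in\mathcal I_{n,s}\setminus\{1\}}\mathbf v_{t,l+1}\Big)$$

into its half of the zero block.

We have $1\in\mathcal I_{n,s}$ exactly when $s=s_{0,l}$. Moreover, when $m=n-1$, the set $\mathcal I_{n,s}$ is the disjoint union of $\mathcal I_{m,s}$ and $\{n\}$. So (4) gives

$$\big(\mathbf n_{m,s};\ \ln p^b_{m,s}\big)=\frac{\mathbb I_{s=s_{0,l}}\,\mathbf y+\mathbf z}{\mu}-\mathbb I_{m=n-1}\,\mathbf v_{n,l+1}. \tag{9}$$

Everything on the right is available at position $n$, since $\mathbf v_{n,l+1}$ is the sum of the last two blocks of $\mathbf u_{n,l+1}$.

The FF map evaluates (9) for both heads, and obtains $\mathbf p_{m,s_{m,l}}$ and $\gamma_{m,l}$ from (1)–(3). It then applies (5) twice:

$$\begin{aligned}\mathbf r_{n,l}&=\gamma_{n,l}\,\mathbf p_{n,s_{n,l}}+(1-\gamma_{n,l})\,\mathbf r_{n,l+1},\\ \mathbf r_{n-1,l}(x_n)&=\gamma_{n-1,l}\,\mathbf p_{n-1,s_{n-1,l}}(x_n)+(1-\gamma_{n-1,l})\,\mathbf r_{n-1,l+1}(x_n).\end{aligned}$$

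The logarithms of $\mathbf r_{n,l+1}$ and $\mathbf r_{n-1,l+1}(x_n)$ are both stored in $\mathbf h_{n,l+1}$. Finally, the map writes $\ln\mathbf r_{n,l}$ and $\mathbf u_{n,l}$ over their predecessors and clears the head outputs. The result is $\mathbf h_{n,l}$. ∎

#### B.2.3 Readout and finite attention scales

**Proof of Theorem 5.** Apply Theorem 3, and then Theorem 4 for $l=D,\dots,0$. After these $D+2$ layers, the state contains $\ln\mathbf r_{n,0}$. The readout selects this block. Its softmax is the probability vector $\mathbf r_{n,0}=P_{\pi_{\mathrm{CTW}}}(\cdot\mid x_{1-D}^n)$. With Theorem 2, this proves the first claim.

For the second claim, make the scales finite one at a time, from the last layer to the first. Suppose that all layers after layer $k$ have finite scales and that all output errors are below $\varepsilon$. The network's outputs are continuous functions of the attention outputs of layer $k$, which converge to their present values as the scale of that layer tends to infinity. There are finitely many input sequences and positions, so some finite scale keeps every error below $\varepsilon$. After $D+2$ such steps, all the scales are finite. ∎
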